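\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\bra}[1]{\left\langle{#1}\right|}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cz}{\mathcal{C}_0^{\mathrm{QNS}}}
\newcommand{\Mz}{\mathcal{M}_0^{\mathrm{QNS}}}
\newcommand{\err}{\varepsilon^{\mathrm{QNS}}}
\newcommand{\Ex}{E^{\mathrm{QNS}}}

\begin{document}

\title{Quantum non-signalling assisted reliability function of quantum channels}
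\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the optimal error exponent of classical communication assisted by quantum non-signalling correlations, for every finite-dimensional quantum channel and every positive rate except the zero-error capacity $\Cz$ itself.
Below $\Cz$ the error probability is eventually zero.
Above $\Cz$ the exponent exists as a limit, is finite and convex in the rate, and is obtained from the fixed point of an explicit contraction which involves only one copy of the channel.
This formula is not a finite-dimensional optimization, but it makes the exponent computable at rational rates above $\Cz$ for channels with algebraic entries.
For nonunital extremal qubit channels, we express the exponent by an entropic equation on the unit interval, and $\Cz$ by the iterates of a quadratic map.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
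\section{Introduction}

The zero-error capacity and the ordinary capacity of a channel are the two ends of one curve.
Between them the least error probability decays exponentially in the number of channel uses, and its exponent, as a function of the rate, is called the reliability function.

Non-signalling correlations between the sender and the receiver make this curve tractable when the input is classical.
The assisted zero-error capacity is a fractional packing number for classical channels~\cite{CLMW11}, and a semidefinite packing number for classical-quantum channels~\cite{DW16}.
For the same channels, Oufkir, Tomamichel, and Berta~\cite{OTB26} proved that the reliability function of activated non-signalling codes is the sphere-packing exponent.

Much less is known for quantum inputs and quantum non-signalling (QNS) correlations.
Park and Lee~\cite{PL16} evaluated the one-shot QNS assisted zero-error capacity of all qubit channels.
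They observed that a nonunital extremal qubit channel is useless in one shot although its asymptotic capacity $\Cz$ is positive, and they asked for the value of $\Cz$.
Semidefinite bounds on $\Cz$ were given in Refs.~\cite{DW15,LL26}.
At higher rates, Ref.~\cite{OTB26} gives an achievable exponent in terms of the Petz-R\'enyi information of the channel.
Cheng and Berta~\cite{CB26} showed that this information is strictly superadditive even for amplitude damping channels, so that the achievability bound itself has to be regularized.
The exact expression known in the limit of zero rate is also regularized~\cite{GORTBL25}.

Here we determine the QNS assisted reliability function $\Ex$ of an arbitrary finite-dimensional channel.
For each $\delta>0$ we construct, from one copy of the channel, a contraction on homogeneous functions of input matrices.
Its fixed point gives a number $\Theta(\delta)$ (Definition~\ref{Def:Theta}), and we prove that for every $R>\Cz$,
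\[
\Ex(R)=R-\log\delta_R,
\qquad\text{where $\delta_R$ is the unique solution of }\ \Theta(\delta_R)=2^R .
\]
We also prove that $\Ex$ is convex on this range, and computable at rational rates in it when the channel has algebraic entries.
For nonunital extremal qubit channels we give an elementary formula for the curve, and evaluate its left endpoint $\Cz$ as asked in Ref.~\cite{PL16}.

The codes that we construct use mixtures of tensor power inputs with exponentially different weights.
The main difficulty is to show that no other input does better.
The relevant sets of one-copy matrices need not be convex, and we treat them with polynomial convexity and the holomorphic functional calculus in place of semidefinite duality.

Section~\ref{sec:one-shot} contains the one-shot estimates, and Section~\ref{sec:main} proves the general formula.
Section~\ref{sec:qubit} deals with extremal qubit channels.
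We derive bounds for entanglement-assisted codes in Section~\ref{sec:SE}, and close with an example and open questions in Section~\ref{sec:conclusion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The one-shot QNS assisted error probabilities}
\label{sec:one-shot}

Let $\cN$ be a channel from $A$ to $B$, of finite dimensions $d$ and $d_B$.
Let $J$ be its Choi-Jamio{\l}kowski (CJ) matrix, normalized by $\Tr_BJ=I_A$.
We fix an injective operator $V:\Complex^{\mathrm{rank}J}\to A\otimes B$ with $J=VV^\dagger$.
Identity factors are usually omitted, so that $V^\dagger X$ means $V^\dagger(X\otimes I_B)$ for $X\in\cL(A)$.
Logarithms are binary, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm.
Note that $\|V^\dagger X\|_2=\|X\|_2$.

The following formula is known~\cite{WXD18}.

\begin{Lem}\label{Lem:SDP}
The least average error probability for sending $M$ messages over $\cN$ with QNS correlations is
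\[
\err(\cN,M)=\min\left\{\Tr J(\rho_A\otimes I_B-F):\ 0\le F\le\rho_A\otimes I_B,\ \Tr\rho_A=1,\ \Tr_AF=I_B/M\right\}.
\]
\end{Lem}

Let $\Mz(\cN)$ be the largest $M$ with $\err(\cN,M)=0$.
The zero-error capacity and the reliability function are
\begin{equation}\label{eq:defE}
\Cz=\lim_{n\to\infty}\frac1n\log\Mz(\cN^{\otimes n}),
\qquad
\Ex(R)=\lim_{n\to\infty}-\frac1n\log\err\left(\cN^{\otimes n},\lceil2^{nR}\rceil\right).
\end{equation}
The existence of the second limit for $R>\Cz$ is part of our result.

For $\delta\ge0$, let $\Upsilon_\delta(\cN)$ be the maximum of $\Tr S$ subject to
\begin{equation}\label{eq:cons}
0\le U\le S_A\otimes I_B,\qquad \Tr_AU\le I_B,\qquad \Tr J(S_A\otimes I_B-U)\le\delta .
\end{equation}
This is a form of the Matthews-Wehner converse~\cite{MW14} in which $\delta$ bounds the sum of the error probabilities of all messages, and $\Upsilon_0$ is the activated quantity of Ref.~\cite{DW15}.
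We can always write $U=S^{1/2}TS^{1/2}$ with $0\le T\le I$.
The choice $U=0$ and the bound $\Tr JU\le d\,d_B$ give
\begin{equation}\label{eq:trivial}
\delta\le\Upsilon_\delta(\cN)\le\delta+d\,d_B .
\end{equation}

\begin{Lem}\label{Lem:codes}
Let $M\ge2$ be an integer.
If $\err(\cN,M)\le\delta/M$, then $\Upsilon_\delta(\cN)\ge M$.
If $\Upsilon_\delta(\cN)\ge8M$, then $\err(\cN,M)\le\delta/M$.
In particular, $\Upsilon_0/16\le\Mz\le\Upsilon_0$.
\end{Lem}
\begin{proof}
For the first claim, take $(S,U)=(M\rho,MF)$.

For the second, let $S$ and $U=S^{1/2}TS^{1/2}$ satisfy (\ref{eq:cons}) with $m=\Tr S\ge8M$.
Put $\rho=S/m$ and $\mathsf E(O)=\Tr_A\rho^{1/2}O\rho^{1/2}$, so that $0\le\mathsf E(T)\le I_B/m$.
On Hermitian operators $H$ on $B$, consider the affine map
\[
H\mapsto I_B/M-\mathsf E(T)+\mathsf E(T)H+H\mathsf E(T)-\mathsf E(THT).
\]
Its linear part has norm at most $3/m<1$.
It sends every $0\le H\le I_B$ to within $4/m\le1/(2M)$ of $I_B/M$, and hence has a fixed point with $0\le H\le I_B$.
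Then $T'=T+(I-T)H(I-T)$ satisfies $T\le T'\le I$ and $\mathsf E(T')=I_B/M$.
Thus $F=\rho^{1/2}T'\rho^{1/2}$ is feasible in Lemma~\ref{Lem:SDP}, with error at most $\delta/m$.

The last claim is the case $\delta=0$, since $\Mz\ge1$ and $\Upsilon_0\ge1$.
\end{proof}

For $C\in\cL(A\otimes B)$, put
\[
\gamma(C)=\|\Tr_AC^\dagger C\|^{1/2}=\max_{\|\xi\|=1}\|C(I_A\otimes\ket\xi_B)\|_2 .
\]
This is the operator norm of $C$ regarded as a map from $B$ to the Hilbert space $\cL(A,A\otimes B)$.
Hence $\gamma$ is multiplicative under tensor products.
Moreover $\gamma(C)\le\|C\|_2$, $\gamma(I)=\sqrt d$, and
\begin{equation}\label{eq:module}
\gamma(OCX)\le\|O\|\,\gamma(C)\,\|X\|\qquad\text{for }O\in\cL(A\otimes B),\ X\in\cL(A).
\end{equation}

The next lemma allows us to replace the test $T$ by an arbitrary matrix.
It rests on the fact that the Nussbaum-Szko{\l}a bound~\cite{NS09} is attained up to a constant factor, as shown by Cheng and Liu~\cite{CL26}.
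We include a proof from Gao's union bound~\cite{Gao15}, which states that
$1-\|\Pi_l\cdots\Pi_1\psi\|^2\le4\sum_i\|(I-\Pi_i)\psi\|^2$
for projections $\Pi_i$ and a unit vector $\psi$.

\begin{Lem}\label{Lem:test}
Let $\delta\ge0$ and $\kappa>0$.
Suppose that $S_A\ge0$ and $G\in\cL(A\otimes B)$ satisfy
\[
\gamma(GS^{1/2})\le\kappa,\qquad\|V^\dagger S^{1/2}(I-G)\|_2\le\kappa\sqrt\delta .
\]
Then $\Upsilon_\delta(\cN)\ge\Tr S/(16\kappa^2)$.
\end{Lem}
\begin{proof}
By compactness $\Upsilon_\delta\to\Upsilon_0$ as $\delta\to0$, so we may assume $\delta>0$.
For a state $\sigma$ on $B$, take spectral decompositions
\[
\omega=\delta^{-1}S^{1/2}JS^{1/2}=\sum_ia_i\ket{u_i}\bra{u_i},\qquad
\tau=S\otimes\sigma=\sum_jb_j\ket{v_j}\bra{v_j}.
\]
By the hypothesis,
\begin{align*}
2\kappa^2\ge\|\omega^{1/2}(I-G)\|_2^2+\|G\tau^{1/2}\|_2^2
&=\sum_{i,j}\left(a_i|\bra{u_i}(I-G)\ket{v_j}|^2+b_j|\bra{u_i}G\ket{v_j}|^2\right)\\
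&\ge\frac12\sum_{i,j}\min\{a_i,b_j\}|\langle u_i|v_j\rangle|^2 .
\end{align*}
List all the vectors $u_i$ and $v_j$ in order of decreasing eigenvalue, and measure their rank-one projections in turn.
Let $T$ be the effect of the event that the first success occurs at some $u_i$.
Applying the union bound to each vector in the list gives
\[
\Tr\omega(I-T)+\Tr\tau T\le4\sum_{i,j}\min\{a_i,b_j\}|\langle u_i|v_j\rangle|^2\le16\kappa^2 .
\]
The left-hand side is affine in $T$ and in $\sigma$.
By the minimax theorem, a single $0\le T\le I$ satisfies the bound $16\kappa^2$ for all $\sigma$.
Then $(S,S^{1/2}TS^{1/2})/(16\kappa^2)$ satisfies (\ref{eq:cons}).
\end{proof}

As a first application, a sufficiently small error can be removed altogether.

\begin{Lem}\label{Lem:small}
Let $\mu$ be the least nonzero eigenvalue of $J$.
If $d\delta(\delta+d\,d_B)\le\mu$, then for all $n$,
\[
\Upsilon_0(\cN^{\otimes n})\le\Upsilon_{\delta^n}(\cN^{\otimes n})\le144\,\Upsilon_0(\cN^{\otimes n}).
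\]
\end{Lem}
\begin{proof}
The hypothesis passes from $(\cN,\delta)$ to $(\cN^{\otimes n},\delta^n)$, so let $n=1$.
The first inequality is clear.
For the second, let $(S,U)$ satisfy (\ref{eq:cons}), and let $P$ project onto the support of $J$.
Put
\[
S'=S+I/d,\qquad G=S'^{-1/2}\left(U+P(S-U)+I/d\right)S'^{-1/2}.
\]
Since $V^\dagger P=V^\dagger$, we have $V^\dagger S'^{1/2}(I-G)=0$.
Furthermore, $\gamma(S'^{-1/2}U)\le\gamma(TS^{1/2})\le1$ and $\gamma(S'^{-1/2}/d)\le1$, while (\ref{eq:trivial}) gives
\[
\gamma\left(S'^{-1/2}P(S-U)\right)^2\le d\Tr P(S-U)^2\le d\|S\|\delta/\mu\le1 .
\]
Thus Lemma~\ref{Lem:test} applies to $S'$ with zero error and $\kappa=3$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The QNS assisted reliability function}
\label{sec:main}

By Lemma~\ref{Lem:codes}, it is enough to find the growth rate of $\Upsilon_{\delta^n}(\cN^{\otimes n})$.
We first collect the analytic tools, then define $\Theta(\delta)$, and then show that it is this growth rate.

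\subsection{Gauges and polynomials}

In this subsection, $H$ is a finite-dimensional complex Hilbert space, and $\oint$ denotes the average over the unit circle.

\begin{Def}
A {\em gauge} on $H$ is a continuous function $\nu$ such that $\nu(cx)=|c|\nu(x)$ for $c\in\Complex$, and $\nu(x)>0$ for $x\ne0$.
It need not be convex.
Its {\em envelope} is
\[
\widehat\nu(x)=\inf_F\max_{|z|=1}\nu(F(z)),
\]
where $F:\Complex\to H$ ranges over the polynomials with $F(0)=x$.
For a complex polynomial $p$ on $H$, we write $\|p\|_\nu=\max_{\nu(x)\le1}|p(x)|$.
\end{Def}

A function that is homogeneous in the above sense and lies between two positive multiples of the norm is a gauge if and only if
\begin{equation}\label{eq:cont}
\text{for each $\eta>0$ there is $\epsilon>0$ such that $\nu(x)<1$ and $\|y\|<\epsilon$ imply $\nu(x+y)\le1+\eta$.}
\end{equation}
Indeed, (\ref{eq:cont}) follows from uniform continuity on bounded sets, and by rescaling it implies uniform continuity on the unit sphere.

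We use three classical results.

\begin{Prop}\label{Prop:known}
(i) (Poletsky~\cite{Pol91})
If $f:H\to[-\infty,\infty)$ is upper semicontinuous, then $x\mapsto\inf_F\oint f(F(z))$ is plurisubharmonic or identically $-\infty$.
Here $F$ ranges over maps holomorphic near the closed unit disc, or equivalently over polynomials, with $F(0)=x$.

(ii) (\cite{Hor90}, Theorem 4.3.4)
Let $K\subset H$ be compact, and let $|p(x)|\le\max_K|p|$ for all polynomials $p$.
Then $f(x)\le\max_Kf$ for every plurisubharmonic $f$ on $H$.

(iii) (Holomorphic functional calculus~\cite{Bou67})
Let $a_1,\dots,a_m$ belong to a commutative unital Banach algebra.
Let $\Omega\subset\Complex^m$ be an open set containing $(\chi(a_1),\dots,\chi(a_m))$ for every character $\chi$.
Then $z_i\mapsto a_i$ extends to a unital homomorphism on the holomorphic functions on $\Omega$ which is continuous for locally uniform convergence.
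\end{Prop}

\begin{Lem}\label{Lem:envelope}
Let $\nu$ be a gauge on $H$.

(a) $\widehat\nu$ is a gauge, and $\widehat\nu\le\nu$.

(b) $\log\widehat\nu(x)=\inf_F\oint\log\nu(F(z))$, over the polynomials $F$ with $F(0)=x$.

(c) If $\widehat\nu(x)\le1$, then $x^{\otimes n}$ is a convex combination of tensors $y^{\otimes n}$ with $\nu(y)\le1$.

(d) If $|p(x)|\le\|p\|_\nu$ for all homogeneous polynomials $p$, then $\widehat\nu(x)\le1$.
\end{Lem}
\begin{proof}
(a) Constant polynomials give $\widehat\nu\le\nu$.
If $\nu\ge c\|\cdot\|$, then $\widehat\nu\ge c\|\cdot\|$ by the maximum principle.
Condition (\ref{eq:cont}) passes to $\widehat\nu$ on replacing $F$ by $F+y$.

(b) The average is at most the maximum.
Conversely, given $F$ and $\eta>0$, choose a scalar polynomial $q$ whose real part is within $\eta$ of $\log(\nu(F)+\eta)$ on the circle.
Then $F'=2^{q(0)-q}F$ satisfies $F'(0)=x$, and
$\log\nu(F')\le2\eta+\oint\log(\nu(F)+\eta)$ on the circle.
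Approximate $F'$ by its Taylor polynomials, and let $\eta\to0$.

(c) If $\widehat\nu(x)<1$, use $x^{\otimes n}=\oint F(z)^{\otimes n}$.
The case of equality follows because the convex hull in question is compact.

(d) By Cauchy's inequality, each homogeneous part $p_k$ of a polynomial $p$ satisfies $\|p_k\|_\nu\le\|p\|_\nu$.
Hence $|p(x)|\le(1+\deg p)\|p\|_\nu$, and applying this to the powers of $p$ gives $|p(x)|\le\|p\|_\nu$.
By (b) and Proposition~\ref{Prop:known}(i), $\log\widehat\nu$ is plurisubharmonic.
It is nonpositive on $\{\nu\le1\}$, so Proposition~\ref{Prop:known}(ii) gives the claim.
\end{proof}

The next lemma is the main tool for the converse.
It is an instance of the principle that submultiplicative norms on polynomials are close to supremum norms, which is studied in complex geometry in Ref.~\cite{Fin22}.

\begin{Lem}\label{Lem:calculus}
Let $\cF$ be a set of homogeneous polynomials of positive degree on $H$ which is closed under products and contains a basis of the linear forms.
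Let $\Omega$ be a bounded open set containing
\[
K(\cF)=\{x:|f(x)|\le1\text{ for all }f\in\cF\}.
\]
Then there is a constant $c\ge1$, independent of the degree, such that every homogeneous polynomial $p$ of positive degree is a finite sum $\sum_jc_jf_j$, with $f_j\in\cF$ of the same degree as $p$ and $\sum_j|c_j|\le c\sup_\Omega|p|$.
\end{Lem}
\begin{proof}
For any polynomial $p$, let $\|p\|_{\cF}$ be the infimum of $\sum_j|c_j|$ over the representations $p=\sum_jc_jf_j$ with $f_j\in\cF\cup\{1\}$.
This is a finite submultiplicative seminorm, and evaluation at $0$ shows that $\|1\|_{\cF}=1$.
Dividing by its kernel and completing gives a commutative unital Banach algebra.
A character of this algebra acts on polynomials by evaluation at a point.
Since characters are contractive, this point lies in $K(\cF)$.
Proposition~\ref{Prop:known}(iii), applied to the coordinate functions, now gives $\|p\|_{\cF}\le c'\sup_\Omega|p|$ for some constant $c'$.
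Take $c=c'+1$, and discard the terms whose degree differs from that of $p$.
\end{proof}

The symmetric tensors in $H^{\otimes n}$ are spanned by the tensors $x^{\otimes n}$.
A homogeneous polynomial $p$ of degree $n$ determines a unique linear functional on them, denoted by $p[\cdot]$, such that $p[x^{\otimes n}]=p(x)$.
We need the following standard relative of the postselection technique~\cite{CKR09}.

\begin{Lem}\label{Lem:SW}
Let $H_1$ and $H_2$ have dimension at most $m$.
Every symmetric tensor $O\in\cL(H_1,H_2)^{\otimes n}$ is a finite sum $\sum_ic_iO_i^{\otimes n}$ with $\|O_i\|\le1$ and $\sum_i|c_i|\le(n+1)^{m^2}\|O\|$.
\end{Lem}
\begin{proof}
By embedding both spaces in $\Complex^m$ and compressing afterwards, we may assume $H_1=H_2=\Complex^m$.
Schur-Weyl duality gives $O=\bigoplus_\pi O_\pi\otimes I$ and $W^{\otimes n}=\bigoplus_\pi\pi(W)\otimes I$ for unitary $W$.
Here the $\pi$ are inequivalent irreducible representations, and $\sum_\pi(\dim\pi)^2\le(n+1)^{m^2}$.
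By Schur orthogonality, $O=\int f(W)W^{\otimes n}dW$ for the Haar probability measure, where
$f(W)=\sum_\pi(\dim\pi)\Tr O_\pi\pi(W)^\dagger$.
We have $|f|\le(n+1)^{m^2}\|O\|$, and Carath\'eodory's theorem turns the integral into a finite sum.
\end{proof}

\subsection{A single-letter quantity}

Fix $\delta>0$, and let $\cH=\cL(A\otimes B,\Complex^{\mathrm{rank}J})$.
For a gauge $\nu$ on $\cL(A)$ and $\lambda>0$, define the following functions of $Z\in\cH$ and $X\in\cL(A)$:
\begin{align}
\nu^\flat(Z)&=\min\{\nu(X')\gamma(C):\ Z=V^\dagger X'C,\ X'\in\cL(A),\ C\in\cL(A\otimes B)\},\label{eq:flat}\\
\phi_\lambda(Z)&=\min\{\lambda\nu^\flat(Z),\ \delta^{-1/2}\|Z\|_2\},\label{eq:phi}\\
\psi_\lambda(X)&=\min\{\lambda^{-1}\|X\|,\ \widehat\phi_\lambda(V^\dagger X)\},\label{eq:psi}\\
(\cT_\delta\nu)(X)&=\sup_{\lambda>0}\widehat\psi_\lambda(X).\label{eq:T}
\end{align}
Equation~(\ref{eq:three}) below shows how the three quantities $\|X\|$, $\nu^\flat(Z)$, and $\|Z\|_2$ arise from a code.

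\begin{Lem}\label{Lem:fixed}
$\cT_\delta$ maps gauges to gauges and preserves order.
It is a contraction with ratio $1/2$ for the complete metric $\sup_{X\ne0}|\log\nu(X)-\log\nu'(X)|$.
\end{Lem}
\begin{proof}
Since $V^\dagger$ is onto, the choice $X'=I$ bounds $\nu^\flat$ above by a multiple of the norm.
Since $(X',C)\mapsto V^\dagger X'C$ is bilinear, $\nu^\flat$ is bounded below by a positive multiple of the norm.
The minimum in (\ref{eq:flat}) is attained, as we may normalize $\nu(X')=1$.

To check (\ref{eq:cont}) for $\nu^\flat$, let $Z=V^\dagger XC$ with $\nu(X)<1$ and $\gamma(C)\le1$.
Obtain $X'$ by adding $\epsilon'$ to every singular value of $X$, where $\epsilon'$ is independent of $X$ and so small that $\nu(X')\le1+\eta$.
Then $\|X'^{-1}X\|\le1$, $\|X'^{-1}\|\le1/\epsilon'$, and
\[
Z+Z'=V^\dagger X'\left(X'^{-1}XC+X'^{-1}V(V^\dagger V)^{-1}Z'\right).
\]
Thus $\nu^\flat(Z+Z')\le(1+\eta)^2$ for all sufficiently small $Z'$, uniformly in $Z$.
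Hence $\nu^\flat$, $\phi_\lambda$, and $\psi_\lambda$ are gauges.

The definitions, with $C=I$ in (\ref{eq:flat}), give
\begin{equation}\label{eq:lambda}
\widehat\psi_\lambda(X)\le\min\{\|X\|/\lambda,\ \lambda\sqrt d\,\nu(X)\},\qquad
\widehat\psi_{\lambda'}\le\max\{\lambda/\lambda',\lambda'/\lambda\}\,\widehat\psi_\lambda .
\end{equation}
Since $\cT_\delta\nu\ge\widehat\psi_1$, the first bound restricts the supremum in (\ref{eq:T}) to a compact subinterval of $(0,\infty)$ independent of $X$.
The second bound then shows that $\cT_\delta\nu$ is a gauge.

Finally, suppose that $\nu'\le c^2\nu$ with $c\ge1$.
The functions built from $\nu'$ satisfy $\phi'_{\lambda/c}\le c\phi_\lambda$ and $\psi'_{\lambda/c}\le c\psi_\lambda$.
Hence $\cT_\delta\nu'\le c\,\cT_\delta\nu$, which proves the remaining claims.
\end{proof}

\begin{Def}\label{Def:Theta}
Let $\nu_\delta$ be the unique gauge with $\cT_\delta\nu_\delta=\nu_\delta$.
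We define
\[
\Theta(\delta)=\max\{\|X\|_2^2:\ \nu_\delta(X)\le1\}.
\]
\end{Def}

In the next two subsections, $\nu=\nu_\delta$ and $V_n=V^{\otimes n}$.

\subsection{Achievability}

\begin{Prop}\label{Prop:direct}
Let $N=(n+1)^{d^2}$, and let $L$ be a positive integer with $4^L\ge N(d\,\Theta(\delta))^n$.
Then
\[
\Upsilon_{\delta^n}(\cN^{\otimes n})\ge\frac{\Theta(\delta)^n}{400L^4N^4}.
\]
\end{Prop}
\begin{proof}
(Step 1)
The set $\{(XX^\dagger)^{\otimes n}:\nu(X)\le1\}$ is compact, and its real span has dimension at most $N$.
Choose from this set a basis $(X_iX_i^\dagger)^{\otimes n}$ of the span whose determinant has maximal modulus.
By Cramer's rule, every element of the set has coefficients of modulus at most one in this basis.
Therefore $Y=\left(\sum_i(X_iX_i^\dagger)^{\otimes n}\right)^{1/2}$ satisfies $(XX^\dagger)^{\otimes n}\le Y^2$ whenever $\nu(X)\le1$.
In particular $Y>0$, and
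\begin{equation}\label{eq:Y}
\|Y^{-1}X^{\otimes n}\|\le1\quad\text{if }\nu(X)\le1,\qquad
\Theta(\delta)^n\le\Tr Y^2\le N\Theta(\delta)^n .
\end{equation}

(Step 2)
We claim that for every $\lambda>0$ there are $b\in\cL(A^{\otimes n})$, $C$, and $D$ such that
\begin{equation}\label{eq:K}
V_n^\dagger Y=V_n^\dagger b+V_n^\dagger YC+D,\qquad
\|b\|\le N\lambda,\quad\gamma(C)\le N/\lambda,\quad\|D\|_2\le N\delta^{n/2}.
\end{equation}
Put $\theta=\lambda^{1/n}$, and let $\nu(X)\le1$.
Since $\nu$ is the fixed point, $\widehat\psi_\theta(X)\le1$.
Apply Lemma~\ref{Lem:envelope}(c) first to $\psi_\theta$ and then to $\phi_\theta$.
It shows that $V_n^\dagger X^{\otimes n}$ is a convex combination of terms of three kinds:
\begin{itemize}
\item $V_n^\dagger y^{\otimes n}$ with $\|y\|\le\theta$;
\item $(V^\dagger X'C')^{\otimes n}=V_n^\dagger Y\left(Y^{-1}X'^{\otimes n}\right)C'^{\otimes n}$ with $\nu(X')\le1$ and $\gamma(C')\le1/\theta$;
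\item $Z^{\otimes n}$ with $\|Z\|_2\le\sqrt\delta$.
\end{itemize}
By (\ref{eq:module}) and (\ref{eq:Y}), $V_n^\dagger X^{\otimes n}$ therefore has a decomposition as on the right of (\ref{eq:K}), with $1$ in place of $N$.
Now $Y=\sum_iX_i^{\otimes n}c_i$, where each $c_i=(Y^{-1}X_i^{\otimes n})^\dagger$ is a contraction on $A^{\otimes n}$.
Multiplying the decomposition for $X_i$ on the right by $c_i$ and summing proves (\ref{eq:K}).

(Step 3)
We use the telescoping argument of real interpolation theory~\cite{BL76}.
For $j=0,\dots,L$, let $(b_j,C_j,D_j)$ satisfy (\ref{eq:K}) with $\lambda_j=2^jd^{-n/2}$.
Since $\gamma(I)=1/\lambda_0$ and $\|Y\|\le\lambda_L$, we may take $(0,I,0)$ for $j=0$ and $(Y,0,0)$ for $j=L$.
Put $x_j=b_j-b_{j-1}$ for $1\le j\le L$.
Then $\sum_jx_j=Y$, and
\[
V_n^\dagger x_j=V_n^\dagger Y(C_{j-1}-C_j)+D_{j-1}-D_j,\qquad
\|x_j\|\,\gamma(C_{j-1}-C_j)\le\tfrac92N^2 .
\]
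Define
\[
S=\sum_jx_jx_j^\dagger,\qquad G=S^{-1/2}Y\sum_j(C_{j-1}-C_j)x_j^\dagger S^{-1/2}.
\]
The Cauchy-Schwarz inequality gives $Y^2\le LS$.
Thus $S>0$ and $\|S^{-1/2}Y\|\le\sqrt L$, whence $\gamma(GS^{1/2})\le\frac92L^{3/2}N^2$.
Moreover,
\[
V_n^\dagger S^{1/2}(I-G)=\sum_j(D_{j-1}-D_j)x_j^\dagger S^{-1/2}.
\]
Each $x_j^\dagger S^{-1/2}$ is a contraction, so this operator has Hilbert-Schmidt norm at most $2LN\delta^{n/2}$.
Apply Lemma~\ref{Lem:test} with $\kappa=5L^{3/2}N^2$, and use $\Tr S\ge\Theta(\delta)^n/L$.
\end{proof}

\subsection{Converse}

For a homogeneous polynomial $q$ of positive degree on $\cH$, put
\[
m_1(q)=\max_{\|X\|\le1}|q(V^\dagger X)|,\qquad
m_2(q)=\|q\|_{\nu^\flat},\qquad
m_3(q)=\max_{\|Z\|_2^2\le\delta}|q(Z)|.
\]
We call $q$ {\em admissible} if $m_1(q)m_2(q)\le1$ and $m_3(q)\le1$.
Let $\cF$ consist of the nonzero polynomials $X\mapsto q(V^\dagger X)$ with $q$ admissible.
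Each $m_i$ is submultiplicative, so $\cF$ is closed under products.
As $X\mapsto V^\dagger X$ is injective, $\cF$ contains a nonzero multiple of every nonzero linear form.

\begin{Lem}\label{Lem:spectrum}
Every $X\in K(\cF)$ satisfies $\nu(X)\le1$.
\end{Lem}
\begin{proof}
Fix $\lambda,\eta>0$, and let $p$ be a homogeneous polynomial of degree $l\ge1$ on $\cL(A)$ with $\|p\|_{\psi_\lambda}\le1$.
Let $\cF_\lambda$ consist of the nonzero polynomials $q(V^\dagger\,\cdot\,)$, where $q$ is homogeneous of positive degree and $\|q\|_{\phi_\lambda}\le1$.
By Lemma~\ref{Lem:envelope}(d), $K(\cF_\lambda)$ lies in the bounded open set
\[
\Omega=\{X':\widehat\phi_\lambda(V^\dagger X')<1+\eta\}.
\]
By (\ref{eq:psi}), $|p|\le(1+\eta)^l$ on $\Omega$.
Apply Lemma~\ref{Lem:calculus} to $\cF_\lambda$ and $p^k$.
It gives a homogeneous polynomial $q_k$ of degree $lk$ such that
\[
p^k=q_k(V^\dagger\,\cdot\,),\qquad\|q_k\|_{\phi_\lambda}\le c_k=c(1+\eta)^{lk},
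\]
where $c\ge1$ does not depend on $k$.
From (\ref{eq:psi}) we get $m_1(q_k)\le\lambda^{-lk}$.
From (\ref{eq:phi}) we get $m_2(q_k)\le\lambda^{lk}c_k$ and $m_3(q_k)\le c_k$.
Hence $q_k/c_k$ is admissible, and $|p(X)|^k\le c_k$.

Letting $k\to\infty$ and then $\eta\to0$ gives $|p(X)|\le1$.
By Lemma~\ref{Lem:envelope}(d), $\widehat\psi_\lambda(X)\le1$.
This holds for every $\lambda$, so $\nu(X)=(\cT_\delta\nu)(X)\le1$.
\end{proof}

\begin{Prop}\label{Prop:converse}
$\limsup_{n\to\infty}\Upsilon_{\delta^n}(\cN^{\otimes n})^{1/n}\le\Theta(\delta)$.
\end{Prop}
\begin{proof}
Let $(S,U)$ be optimal for $\Upsilon_{\delta^n}(\cN^{\otimes n})$.
By averaging, we may assume that both operators are permutation invariant.
Put $Y=S^{1/2}$, and write $U=YTY$ with a permutation invariant $0\le T\le I$.
We shall bound
\[
w=\max\{|p[Y]|:\ p\text{ homogeneous of degree }n,\ \|p\|_\nu\le1\}.
\]

For $\lambda>0$, let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue greater than $\lambda$.
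Then
\begin{equation}\label{eq:three}
V_n^\dagger Y=V_n^\dagger Y(I-\Pi)+V_n^\dagger Y\,T\Pi+V_n^\dagger Y(I-T)\Pi .
\end{equation}
By (\ref{eq:cons}) and (\ref{eq:module}),
\[
\|Y(I-\Pi)\|\le\lambda,\qquad
\gamma(T\Pi)\le\frac{\gamma(TY)}\lambda\le\frac1\lambda,\qquad
\|V_n^\dagger Y(I-T)\Pi\|_2^2\le\delta^n .
\]
These three operators are symmetric tensors.
Each of the three norms is an operator norm, if we regard a vector of $\cH$ as a map from $\Complex$ to $\cH$.
Hence Lemma~\ref{Lem:SW} applies to all three, with a common factor $(n+1)^h$, where $h$ depends only on the dimensions.

Let $q$ be admissible of degree $n$.
If $\gamma(C)\le1$, then $p_C(X)=q(V^\dagger XC)$ satisfies $\|p_C\|_\nu\le m_2(q)$, and so
\[
|q[V_n^\dagger YC^{\otimes n}]|=|p_C[Y]|\le w\,m_2(q).
\]
Applying $q[\cdot]$ to (\ref{eq:three}) therefore gives
\[
|q[V_n^\dagger Y]|\le(n+1)^h\left(\lambda m_1(q)+\lambda^{-1}w\,m_2(q)+m_3(q)\right).
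\]
Taking the infimum over $\lambda$, we find that $|f[Y]|\le(n+1)^h(2\sqrt w+1)$ for every $f\in\cF$ of degree $n$.

Fix $\eta>0$.
By Lemma~\ref{Lem:spectrum}, we can apply Lemma~\ref{Lem:calculus} to $\cF$ and $\Omega=\{\nu<1+\eta\}$.
This gives
\[
w\le\kappa_n(2\sqrt w+1),\qquad\kappa_n=c(1+\eta)^n(n+1)^h,
\]
with $c\ge1$ independent of $n$.
Consequently $w\le9\kappa_n^2$.

Finally, the polynomial $p(X)=\Tr YX^{\otimes n}$ satisfies $p[Y]=\|Y\|_2^2$ and $\|p\|_\nu\le\|Y\|_2\,\Theta(\delta)^{n/2}$.
Thus
\[
\Tr S=\|Y\|_2^2\le w^2\Theta(\delta)^n\le81\kappa_n^4\,\Theta(\delta)^n .
\]
Take $n$th roots, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{The error exponent}

We can now prove the main result.

\begin{Thm}\label{Thm:main}
Let $\cN$ be a finite-dimensional quantum channel.

(a) For every $\delta>0$, $\lim_{n\to\infty}\Upsilon_{\delta^n}(\cN^{\otimes n})^{1/n}=\Theta(\delta)$.

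(b) The function $r(t)=\log\Theta(2^t)$ is nondecreasing and convex, and equals $\Cz$ for all sufficiently negative $t$.

(c) For every $R>\Cz$ there is a unique $\delta_R>0$ with $\Theta(\delta_R)=2^R$.
The second limit in (\ref{eq:defE}) exists, and
\[
\Ex(R)=R-\log\delta_R .
\]
On $(\Cz,\infty)$ the function $\Ex$ is finite, convex, and nonincreasing.

(d) For $0<R<\Cz$, we have $\err(\cN^{\otimes n},\lceil2^{nR}\rceil)=0$ for all large $n$.
\end{Thm}
\begin{proof}
(a) Combine Proposition~\ref{Prop:direct}, where we can take $L=O(n)$, with Proposition~\ref{Prop:converse}.

(b) Monotonicity follows from (a).
The value for negative $t$ follows from (a) and Lemmas~\ref{Lem:codes} and~\ref{Lem:small}.

For convexity, consider gauges $\nu^{(t)}$ such that $t\mapsto\log\nu^{(t)}(X)$ is concave for each $X\ne0$.
Apply (\ref{eq:flat})--(\ref{eq:T}) to $\nu^{(t)}$ with $\delta=2^t$.
Infima and averages of concave functions are concave.
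By Lemma~\ref{Lem:envelope}(b), the logarithms of $\phi_\lambda$, $\widehat\phi_\lambda$, $\psi_\lambda$, and $\widehat\psi_\lambda$ at a nonzero point are therefore jointly concave in $(t,\log\lambda)$.
Maximizing a jointly concave function over one variable leaves it concave in the other.
Hence the gauges $\cT_{2^t}\nu^{(t)}$ have the same concavity property.
Starting from a gauge independent of $t$ and iterating, we see that $\log\nu_{2^t}(X)$ is concave in $t$.
Thus
\[
r(t)=2\max_{X\ne0}\left(\log\|X\|_2-\log\nu_{2^t}(X)\right)
\]
is convex.

(c) By (a) and (\ref{eq:trivial}),
\begin{equation}\label{eq:rbounds}
\delta\le\Theta(\delta)\le\max\{\delta,d\,d_B\}.
\end{equation}
Together with (b), this shows that there is a unique $t_R$ with $r(t_R)=R$, and that $r(t)-R$ has the sign of $t-t_R$.
Let $M_n=\lceil2^{nR}\rceil$ and $\varepsilon_n=\err(\cN^{\otimes n},M_n)$.
If $t<t_R$, then $\Upsilon_{2^{nt}}(\cN^{\otimes n})<M_n$ for large $n$, and Lemma~\ref{Lem:codes} gives $\varepsilon_n>2^{nt}/M_n$.
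If $t>t_R$, then $\Upsilon_{2^{nt}}(\cN^{\otimes n})\ge8M_n$ for large $n$, and the same lemma gives $\varepsilon_n\le2^{nt}/M_n$.
Hence $\Ex(R)=R-t_R$.

The inverse of an increasing convex function is concave, so $\Ex$ is convex.
It vanishes for large $R$ by (\ref{eq:rbounds}), and is therefore nonincreasing.

(d) For large $n$ we have $\Upsilon_0(\cN^{\otimes n})\ge8\lceil2^{nR}\rceil$, so Lemma~\ref{Lem:codes} applies with $\delta=0$.
\end{proof}

\begin{Cor}\label{Cor:compute}
There is an algorithm which, given a CJ matrix with algebraic entries and a rational $R>\Cz$, computes $\Ex(R)$ to any prescribed accuracy.
\end{Cor}
\begin{proof}
It suffices to compute $\Theta(\delta)$ for rational $\delta>0$.
We can then search for rationals $\delta<\delta'$ with $\delta'/\delta$ close to one and $\Theta(\delta)<2^R<\Theta(\delta')$.

Proposition~\ref{Prop:direct} gives the upper bounds $\left(400L^4N^4\Upsilon_{\delta^n}(\cN^{\otimes n})\right)^{1/n}$, where $L=O(n)$ can be chosen by (\ref{eq:rbounds}).
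They are computable, and converge to $\Theta(\delta)$ by Theorem~\ref{Thm:main}(a).

For lower bounds, call a gauge {\em enumerable} if $\{(x,a):\nu(x)<a\}$ is the union of a recursively enumerable family of rational open balls.
Each operation in (\ref{eq:flat})--(\ref{eq:T}) preserves this property effectively:
\begin{itemize}
\item In (\ref{eq:flat}), by the proof of Lemma~\ref{Lem:fixed} and continuity, we may take the infimum over invertible $X'$ with Gaussian rational entries. For each of them, the minimum over $C$ is a computable norm.
\item In an envelope we may use $F=x+F_0$, where $F_0(0)=0$ and $F_0$ has Gaussian rational coefficients. A strict inequality on the circle is then certified by a finite cover.
\item In (\ref{eq:T}), the bounds (\ref{eq:lambda}) reduce a strict upper bound to finitely many rational values of $\lambda$.
\end{itemize}
Start from $\nu_0=\delta^{-1/2}\|\cdot\|_2$.
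Since $\cT_\delta\nu_0\le\nu_0$, the gauges $\cT_\delta^k\nu_0$ decrease to $\nu_\delta$.
We can thus list all Gaussian rational $X$ with $\nu_\delta(X)<1$, and the supremum of $\|X\|_2^2$ over this list is $\Theta(\delta)$.
\end{proof}

\begin{Rem}
No tensor power of the channel occurs in Definition~\ref{Def:Theta}.
However, the fixed point is a function, and the degree of the polynomials in the envelopes is not bounded.
We make no claim about the running time in Corollary~\ref{Cor:compute}.
\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonunital extremal qubit channels}
\label{sec:qubit}

We now give elementary formulas for the channels singled out in Ref.~\cite{PL16}.
Up to unitaries, a nonunital extremal qubit channel has Kraus operators~\cite{RSW02}
\begin{equation}\label{eq:extremal}
K_0=\cos\theta\ket0\bra0+\cos\varphi\ket1\bra1,\qquad
K_1=\sin\varphi\ket0\bra1+\sin\theta\ket1\bra0,\qquad\cos^2\theta>\cos^2\varphi .
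\end{equation}
Let $w(b|a)=|\bra bK_{a\oplus b}\ket a|^2$, and use the same notation for the tensor products indexed by strings $a,b,e\in\{0,1\}^n$.

The CJ matrix is invariant under conjugation by $\sigma_z\otimes\sigma_z$.
By averaging, an optimal pair in (\ref{eq:cons}) for $\cN^{\otimes n}$ can be chosen permutation invariant, with $S$ diagonal.
For diagonal operators $S,S'\ge0$, put
\[
\Psi_e(S)=\sum_aS_aw(a\oplus e|a),\qquad
\Lambda_b(S,S')=\sum_a\frac{S_a^2\,w(b|a)}{\Psi_{a\oplus b}(S')}.
\]
Terms with $S_aw(b|a)=0$ are omitted throughout.
The vectors $\sum_a\sqrt{S_a}\ket a\otimes K_e\ket a$ are orthogonal for distinct $e$.
Writing $u_e$ for the normalizations of the nonzero ones, we have
\begin{equation}\label{eq:eigen}
S^{1/2}J^{\otimes n}S^{1/2}=\sum_e\Psi_e(S)\ket{u_e}\bra{u_e},\qquad
|\langle u_{a\oplus b}|ab\rangle|^2=\frac{S_aw(b|a)}{\Psi_{a\oplus b}(S)}.
\end{equation}

Below, $P$ and $Q$ range over the distributions of two bits $(a,b)$ supported on $\{w(b|a)>0\}$.
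We write $P_a$, $P_b$, and $P_e$ for the probabilities of $a=1$, $b=1$, and $a\oplus b=1$.
With $h_2$ the binary entropy, let
\[
I(P)=h_2(P_a)+h_2(P_b)-h_2(P_e),\qquad
D(P)=\sum_{a,b}P(a,b)\log\frac{P(b|a)}{w(b|a)}.
\]

\begin{Thm}\label{Thm:qubit}
For the channel (\ref{eq:extremal}) and every real $t$, there is a unique continuous function $m$ on $[0,1]$ such that
\begin{equation}\label{eq:Bellman}
m(p)=\min_{P_a=p}\max\left\{t+D(P),\ \frac12\max_{Q_e=P_e}\left[I(P)+D(P)-D(Q)+m(Q_a)\right]\right\}.
\end{equation}
Moreover, $\log\Theta(2^t)=\max_pm(p)$.
\end{Thm}
\begin{proof}
Denote the right-hand side of (\ref{eq:Bellman}) by $\cB m$.
Both optimizations are over conditional distributions in fixed compact sets, so $\cB$ preserves continuity.
It preserves order, and $\cB(m+c)\le\cB m+c/2$ for constants $c\ge0$.
Hence it has a unique fixed point $m$.

Let $\cB_n$ be the same map with $P$ and $Q$ restricted to types of length $n$.
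It has the same order and contraction properties.
Rounding the conditional distributions and using uniform continuity shows that $\cB_nm=m+o(1)$, uniformly on types.

Let $S$ be diagonal and permutation invariant, with total weight $2^{nm_n(p)}$ on the strings of type $p$.
For a joint type $P$, and a string $b$ of type $P_b$, put
\[
s_1(P)=\sum_{(a,b')\text{ of type }P}S_aw(b'|a),\qquad
s_2(P)=\sum_{a:\,(a,b)\text{ of type }P}\frac{S_a^2w(b|a)}{\Psi_{a\oplus b}(S)}.
\]
Suppose that $m_n(P_a)>-\infty$.
The standard estimates for type classes~\cite{CK11} give, up to $O(n^{-1}\log n)$,
\begin{align}
\tfrac1n\log s_1(P)&=m_n(P_a)-D(P),\label{eq:s1}\\
\tfrac1n\log s_2(P)&=2m_n(P_a)-I(P)-D(P)-\max_{Q_e=P_e}\left[m_n(Q_a)-D(Q)\right].\label{eq:s2}
\end{align}
In (\ref{eq:s2}), $Q$ ranges over types, and the maximum is the exponent of the total weight of $\Psi(S)$ on strings of type $P_e$.

For the upper bound, take an optimal symmetric pair $(S,S^{1/2}TS^{1/2})$ for $\Upsilon_{2^{nt}}(\cN^{\otimes n})$.
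By (\ref{eq:cons}) and (\ref{eq:eigen}),
\[
\sum_{a,b}\Psi_{a\oplus b}(S)|\bra{u_{a\oplus b}}(I-T)\ket{ab}|^2\le2^{nt},\qquad
\sum_aS_a|\bra{u_{a\oplus b}}T\ket{ab}|^2\le1\quad\text{for all }b.
\]
One of these two matrix elements has modulus at least $|\langle u_{a\oplus b}|ab\rangle|/2$, and their moduli depend only on the joint type.
Thus each $P$ satisfies $s_1(P)\le4\cdot2^{nt}$ or $s_2(P)\le4$.
By (\ref{eq:s1}) and (\ref{eq:s2}), $m_n\le\cB_nm_n+o(1)$.
The number $c_n=\max\{0,\max(m_n-m)\}$ therefore satisfies $c_n\le c_n/2+o(1)$.
Hence $\frac1n\log\Tr S\le\max m+o(1)$.

For the lower bound, choose $S$ with $m_n=m$.
By (\ref{eq:Bellman}), each type satisfies $s_1(P)\le2^{nt+o(n)}$ or $s_2(P)\le2^{o(n)}$, with uniform error terms.
Let
\[
G=\sum\ket{u_{a\oplus b}}\langle u_{a\oplus b}|ab\rangle\bra{ab},
\]
where the sum is over the pairs whose type satisfies the second bound.
Then $\Tr_AS^{1/2}G^\dagger GS^{1/2}$ is diagonal, and its entries are sums of such numbers $s_2(P)$.
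Also, $\|V_n^\dagger S^{1/2}(I-G)\|_2^2$ is the sum of $s_1(P)$ over the other types.
Lemma~\ref{Lem:test} applies with $\kappa=2^{o(n)}$, and Theorem~\ref{Thm:main}(a) completes the proof.
\end{proof}

The left endpoint of the curve has a simpler expression.

\begin{Thm}\label{Thm:zero}
For the channel (\ref{eq:extremal}), let $\alpha=\cos^2\varphi/\cos^2\theta$ and $\beta=\sin^2\theta/\sin^2\varphi$.
Define
\[
x_0=y_0=1,\qquad x_{k+1}=x_k^2+\beta y_k^2,\qquad y_{k+1}=y_k^2+\alpha x_k^2 .
\]
Then $\Cz=\lim_{k\to\infty}2^{-k}\log(x_k+y_k)$.
\end{Thm}
\begin{proof}
For one channel use,
\[
\Lambda_0(S,S')=\frac{S_0^2}{S'_0+\alpha S'_1}+\frac{S_1^2}{S'_1+\beta S'_0},\qquad
\Lambda_1(S,S')=\frac{\beta S_0^2}{S'_1+\beta S'_0}+\frac{\alpha S_1^2}{S'_0+\alpha S'_1}.
\]
Since $\alpha\beta\le1$, we have $\Lambda_1\le\Lambda_0$ term by term.
For $n$ uses, put $\ell_k(S)=\Tr S\,\mathrm{diag}(x_k,y_k)^{\otimes n}$.
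The recursion gives
$\ell_{k+1}(S')=\sum_ax_k^{2(n-|a|)}y_k^{2|a|}\,\Psi_a(S')/w(0^n|a)$,
where $|a|$ is the number of ones in $a$.
So by the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
\ell_k(S)^2\le\Lambda_{0^n}(S,S')\,\ell_{k+1}(S').
\end{equation}

Let a diagonal $S$ be optimal for $\Upsilon_0(\cN^{\otimes n})$.
Zero error forces $T\ge\sum_e\ket{u_e}\bra{u_e}$, so that $\Lambda_b(S,S)\le1$ for all $b$.
Iterating (\ref{eq:CS}) gives $(\Tr S)^{2^k}\le\ell_k(S)\le(x_k+y_k)^n\Tr S$.
Thus $\Cz\le(2^k-1)^{-1}\log(x_k+y_k)$ for $k\ge1$.

Conversely, on one qubit let $S^{(k)}=S^{(k+1)}=I/2$, for which $\Lambda_0(S^{(k)},S^{(k+1)})\le1$.
For $j=k-1,\dots,0$, choose $S^{(j)}>0$ with $\Lambda_0(S^{(j)},S^{(j+1)})=1$ and $\ell_j(S^{(j)})^2=\ell_{j+1}(S^{(j+1)})$, as the equality case of (\ref{eq:CS}) allows.
Then $(\Tr S^{(0)})^{2^k}=(x_k+y_k)/2$.
The operator $S=\sum_{j=0}^k(S^{(j)})^{\otimes n}$ satisfies
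\[
\Lambda_b(S,S)\le(k+1)\sum_{j=0}^k\Lambda_b\left((S^{(j)})^{\otimes n},(S^{(j+1)})^{\otimes n}\right)\le(k+1)^2 .
\]
For $T=\sum_e\ket{u_e}\bra{u_e}$, the operator $\Tr_AS^{1/2}TS^{1/2}$ is diagonal with entries $\Lambda_b(S,S)$.
Hence $\Upsilon_0(\cN^{\otimes n})\ge(\Tr S^{(0)})^n/(k+1)^2$, and $\Cz\ge2^{-k}(\log(x_k+y_k)-1)$.
The two bounds on $\Cz$ give the stated limit.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relations to the entanglement-assisted error exponents}
\label{sec:SE}

Let $\varepsilon^{\mathrm{SE}}(\cN,M)$ be the least average error probability with shared entanglement.
Define $\underline E^{\mathrm{SE}}(R)$ and $\overline E^{\mathrm{SE}}(R)$ as in (\ref{eq:defE}), with the lower and upper limits.
We use the following known bound for position-based coding~\cite{AJW19,QWW18}.

\begin{Prop}\label{Prop:position}
For a state $\rho$ on $A$, let $\omega=\rho^{1/2}J\rho^{1/2}$.
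Then for all $0\le T\le I$,
\[
\varepsilon^{\mathrm{SE}}(\cN,M)\le2\Tr\omega(I-T)+4M\Tr(\rho\otimes\omega_B)T .
\]
\end{Prop}

\begin{Cor}\label{Cor:SE}
Let $R>\Cz$, and let $-s(R)$ be the right derivative of $\Ex$ at $R$.
Then
\[
(1-s(R))\,\Ex(R)\le\underline E^{\mathrm{SE}}(R)\le\overline E^{\mathrm{SE}}(R)\le\Ex(R).
\]
\end{Cor}
\begin{proof}
The last inequality holds because shared entanglement is non-signalling.
For the first, insert into Proposition~\ref{Prop:position} an optimal $F=\rho^{1/2}T\rho^{1/2}$ from Lemma~\ref{Lem:SDP} for $M'$ messages.
This gives $\varepsilon^{\mathrm{SE}}(\cN,M)\le2\err(\cN,M')+4M/M'$.
Apply it to $\cN^{\otimes n}$ at the rates $R$ and $R'=R+\Ex(R)$.
By the monotonicity and convexity in Theorem~\ref{Thm:main}(c),
\[
\underline E^{\mathrm{SE}}(R)\ge\min\{\Ex(R'),R'-R\}=\Ex(R')\ge\Ex(R)-s(R)\Ex(R).\qedhere
\]
\end{proof}

\begin{Rem}
Theorem~\ref{Thm:main} thus provides a sphere-packing bound for entanglement-assisted codes over every finite-dimensional channel.
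Above $\Cz$ it is the exact exponent of the Matthews-Wehner converse, and shared entanglement attains at least the fraction $1-s(R)$ of it.
\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

For every finite-dimensional channel, we have expressed the QNS assisted reliability function above the zero-error capacity through a fixed point defined on one copy of the channel.
The formula yields the existence and convexity of the exponent, and its computability for algebraic channels at rational rates in this range.

As an example, consider the amplitude damping channel with decay probability $1-\alpha$, where $0<\alpha<1$.
Its reliability function is given by Theorems~\ref{Thm:main} and~\ref{Thm:qubit} with $\theta=0$.
By Theorem~\ref{Thm:zero}, its zero-error capacity is $\lim_k2^{-k}\log y_k$, where $y_0=1$ and $y_{k+1}=y_k^2+\alpha$.
For $\alpha=1/4$ this is about $0.2296$ bits.
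In comparison, one use sends no information without error~\cite{PL16}, and the lower bound in Ref.~\cite{DW15} is $\log(9/8)\approx0.1699$.

Some questions remain.
We have not determined the error exponent at the single rate $R=\Cz$.
The constant in Lemma~\ref{Lem:calculus} is not explicit, so our converse gives no rate of convergence in the block length.
Finally, Corollary~\ref{Cor:SE} does not decide at which rates shared entanglement attains $\Ex$ exactly.

\end{document}
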